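# Separating Computational and Statistical Differential Privacy Without Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computational differential privacy (CDP) asks that a data analysis protect individuals only against efficient observers. Bun, Chen, and Vadhan (TCC 2016) proved that this relaxation helps even a single trusted curator. Given sub-exponentially secure one-way functions and extractable zaps, some task can be solved in polynomial time with CDP but not with statistical differential privacy. Their proof relies on the construction of digital signatures from one-way functions and on an efficient private algorithm for selecting among exponentially many counting queries.

We give a short proof of this theorem, under the same assumptions, that needs neither tool. Our task is to prove knowledge of a preimage of one of several values stored in the dataset. The only privacy technique is randomized response, and the lower bound inverts the one-way function directly.

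## 1 Introduction

Differential privacy [DMNS06] limits how much the output of an analysis can reveal about any one row of a dataset, however much computation an observer spends on it. Computational differential privacy [BNO08, MPRV09] imposes the same limit on polynomial-time observers only. When the data is split among several parties, the weaker requirement allows much better accuracy [MMP+10]. In the client-server model, where one curator holds all the data, Groce, Katz, and Yerukhimovich [GKY11] showed that it gains nothing for broad classes of tasks and constructions.

Bun, Chen, and Vadhan [BCV16] nevertheless found a separation in the client-server model. In this work we give a simpler proof of their theorem. A task is described by a utility function $u$, where $u(D,r)=1$ means that $r$ is an acceptable answer on the dataset $D$.

**Theorem 1 ([BCV16], informal).** *If sub-exponentially secure one-way functions and extractable zaps for* **NP** *exist, then some efficiently computable utility function has the following properties.*

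1. *An efficient CDP mechanism answers acceptably with probability at least $2/3$ on every sufficiently large dataset.*
2. *So does an inefficient differentially private mechanism.*
3. *Every efficient differentially private mechanism answers acceptably with probability at most $1/3$ on some such dataset.*

To our knowledge, the original proof is the only one in the literature. Ghazi, Ilango, Kamath, Kumar, and Manurangsi [GIK+23] later gave a task that is solvable with CDP and defeats even inefficient differentially private mechanisms. That result concerns the weaker, indistinguishability-based form of CDP, and it assumes keyless collision-resistant hashing and a form of differing-inputs obfuscation.

*The proof of [BCV16].* In the original task, the rows are message-signature pairs, and the answer is a zap (a two-message witness indistinguishable proof) that a valid pair exists. An efficient mechanism takes its witness from the dataset. An unbounded one finds a canonical witness by brute force, and the two look alike. An efficient differentially private mechanism, followed by the zap's extractor, would forge a signature.

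Three tools support this outline. The first is a strongly unforgeable signature scheme built from an arbitrary one-way function, which takes the theorems of Naor and Yung and of Rompel [NY89, Rom90]. The second is an efficient, purely private algorithm for finding the most frequent of exponentially many keys, derived from a sanitizer of Balcer and Vadhan (see [BCV16, Appendix A]). The third is the framework of re-identifiable distributions [DNR+09].

We keep the outline and change the task so that none of the three is needed. Our proof starts from the definitions of the two assumed primitives and otherwise uses only Hoeffding's inequality.

*Our Construction and Techniques.* Signatures provide one short statement with any polynomial number of witnesses, none of which helps in finding another. Our main observation is that the dataset has room to store a long list of statements instead. We take $m$ independent images $y_i=f(x_i)$ of a one-way function. Each bit of each $y_i$ is repeated in $m$ rows, so it can be read privately by a noisy majority vote. Each preimage $x_i$ occupies a single row, so a private mechanism cannot reveal it.

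The task is to name $k$ of the images, where $k$ is the security parameter, and to prove with a zap that one of them has a preimage. Naming only $k$ images keeps the length of the answer independent of the size of the dataset. Our mechanisms choose them at random, after one more noisy vote has confirmed that a constant fraction of the preimages are present. The dataset then contains a witness except with probability $(3/4)^k$.

For the lower bound, the extractor turns any acceptable answer into a preimage of some $y_i$. By privacy, this still happens noticeably often when the row $x_i$ is erased. But then we have inverted $f$.

The ingredients are classical. Witness indistinguishable proofs for a disjunction of one-way function images go back to Feige and Shamir [FS90]. Hiding among a chosen list of public keys is the idea of ring signatures [RST01], which Bender, Katz, and Morselli [BKM06] built from zaps. Randomized response is due to Warner [War65], and testing privately before answering follows Dwork and Lei [DL09]. Erasing a row to reach a cryptographic contradiction comes from [DNR+09]. The canonical-witness simulator and the use of complexity leveraging [CGGM00] are taken from [BCV16].

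## 2 Preliminaries

### 2.1 Privacy and Utility

All objects are indexed by a security parameter $k$, which we often omit. A *dataset* is an ordered tuple $D\in\mathcal X_k^n$ of rows. Two datasets of the same size are *adjacent* if they agree in all but at most one position. A *mechanism* is a randomized map $M_k:\mathcal X_k^*\to\mathcal R_k$, and it is *efficient* if it runs in time $\mathrm{poly}(k,n)$. Two sequences of distributions are *indistinguishable* if every polynomial-size circuit family tells them apart with negligible advantage.

**Definition 1 (Differential privacy [DMNS06, DKM+06]).** *$M$ is $(\varepsilon,\delta)$-differentially private if*
$$\Pr[M(D)\in T]\le e^{\varepsilon}\Pr[M(D')\in T]+\delta$$
*for all adjacent $D,D'$ and all sets $T$ of answers. When $\delta=0$, we call it $\varepsilon$-PURE-DP.*

**Definition 2 (PURE-SIM-CDP [MPRV09, BCV16]).** *$\{M_k\}$ is $\varepsilon_k$-PURE-SIM-CDP if there is an $\varepsilon_k$-PURE-DP family $\{M'_k\}$, not necessarily efficient, such that $M_k(D_k)$ and $M'_k(D_k)$ are indistinguishable for every sequence of polynomial-size datasets $D_k$.*

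A *utility function* is a polynomial-time computable map $u_k:\mathcal X_k^*\times\mathcal R_k\to\{0,1\}$. We say that $M$ *succeeds* on $D$ when $u(D,M(D))=1$.

### 2.2 Zaps

We recall the properties of extractable zaps [DN07; BCV16, Definitions 5 and 6] that we use. All algorithms also receive $1^k$.

**Definition 3 (Extractable zap).** *An extractable zap for an* **NP** *relation consists of a probabilistic polynomial-time prover $P$, a deterministic polynomial-time verifier $V$, and an extractor $E$ running in time $2^{O(k)}$. The verifier's first message is a string $\rho$ of polynomial length. For statements $s$ of any fixed polynomial length, the following hold.*

1. Completeness. *If $w$ is a witness for $s$, then $V(s,\rho,P(s,w,\rho))=1$ always, for every $\rho$.*
2. Witness indistinguishability. *For every sequence of tuples $(s,w,w',\rho)$ in which $w$ and $w'$ are witnesses for $s$, the proofs $P(s,w,\rho)$ and $P(s,w',\rho)$ are indistinguishable.*
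3. Extractability. *Call $\rho$* bad for $s$ *if there is a $\pi$ such that $V(s,\rho,\pi)=1$ but $E(s,\rho,\pi)$ is not a witness for $s$. There is a negligible function that bounds, for each $s$, the fraction of $\rho$ that are bad for $s$.*

In [BCV16] the last guarantee covers every possible output of $E$, so we may fix its coins and take it to be deterministic.

A mechanism for our task chooses its statement after seeing $\rho$. We therefore call $\rho$ *good* if it is bad for no statement of the given length. The usual repetition argument makes almost every $\rho$ good.

**Lemma 1.** *If a relation has an extractable zap, then it has one in which a uniform $\rho$ is good with probability at least $1-2^{-k}$, for all large $k$.*

*Proof.* For statements of length $t$, run $t+k$ independent copies and accept if all of them accept. The extractor tries every copy and returns a witness if it finds one. This preserves completeness and the time bounds. Witness indistinguishability follows by switching the witness in one copy at a time.

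The new first message is bad for $s$ only if all of its components are. For large $k$, this has probability at most $2^{-(t+k)}$. Take a union bound over the $2^t$ statements. ∎

### 2.3 One-Way Functions

**Definition 4.** *A polynomial-time function $f$ is a* sub-exponentially secure one-way function *if, for some constant $c>0$, every algorithm running in time $2^{\lambda^c}$ finds a preimage of $f(x)$ with negligible probability, for uniform $x\in\{0,1\}^\lambda$.*

We fix such an $f$ and set $\lambda=k^{\lceil 2/c\rceil}$, so that $2^{\lambda^c}\ge 2^{k^2}$. After padding its outputs, we have $f:\{0,1\}^\lambda\to\{0,1\}^\ell$ for an increasing polynomial $\ell=\ell(k)$, and

$$\text{every algorithm running in time } 2^{O(k)} \text{ inverts } f \text{ with probability } \mathrm{negl}(k). \tag{1}$$

## 3 Separating CDP from Differential Privacy

We now state the formal version of the separation, which corresponds to [BCV16, Theorem 4].

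**Theorem 2 (Main).** *Suppose that sub-exponentially secure one-way functions and extractable zaps for* **NP** *exist. Then there are sets $\mathcal X_k,\mathcal R_k$ of $\mathrm{poly}(k)$-bit strings, a utility function $u_k:\mathcal X_k^*\times\mathcal R_k\to\{0,1\}$, and a polynomial $p$ for which the following hold.*

1. *For all $\varepsilon_k>0$ and $\beta_k\in(0,1)$, there are an efficient $\varepsilon_k$-PURE-SIM-CDP mechanism $M_k^{\mathrm{CDP}}$ and an inefficient $\varepsilon_k$-PURE-DP mechanism $M_k^{\mathrm{unb}}$. Each succeeds with probability at least $1-\beta_k$ on every dataset with $n\ge p(k,1/\varepsilon_k,\ln(1/\beta_k))$ rows.*
2. *For all $n=\mathrm{poly}(k)$, $\varepsilon_k=O(\log k)$ and $\delta_k\ge0$, and every efficient $(\varepsilon_k,\delta_k)$-differentially private $\{M_k\}$, there are datasets $D_k\in\mathcal X_k^n$ with*
$$\Pr[u_k(D_k,M_k(D_k))=1]\le\sqrt n\,\delta_k+\mathrm{negl}(k).$$

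In Item 2, the success probability is thus at most $n^{-3/2}+\mathrm{negl}(k)$ when $\delta=1/n^2$, and it is negligible when $\delta$ is.

*Remark 1.* As printed, Item 2 of [BCV16, Theorem 4] says that for $\delta=1/n^2$ the success probability falls below *every* inverse polynomial. This needs a correction, because no task satisfying Item 1 has that property. Indeed, run $M^{\mathrm{CDP}}$ with probability $\delta$, and otherwise return a fixed answer. The result is $(0,\delta)$-differentially private and succeeds with probability at least $(1-\beta)\delta$.

The argument of [BCV16] gives the bound $n\delta+\mathrm{negl}(k)$. This is tight for their task up to a constant factor, since a $(0,\delta)$-private mechanism may use each of the $n$ rows as its witness with probability $\delta\le 1/n$. Theorem 2 implies that bound and improves it.

### 3.1 Construction

A *statement* is a tuple $s=(v_1,\dots,v_k)$ of $\ell$-bit strings. A *witness* for $s$ is any $w\in\{0,1\}^\lambda$ with $f(w)\in\{v_1,\dots,v_k\}$. Let $(P,V,E)$ be the zap that Lemma 1 gives for this relation. Let $a=\mathrm{poly}(k)$ be the length of its first message, and put $b=k+a+\ell$.

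**Data universe:** $\mathcal X_k=\{0,1\}^\lambda$.

**Output space:** $\mathcal R_k$ consists of a symbol $\bot$ and all pairs $(s,\pi)$, where $s$ is a statement and $\pi$ is a string no longer than the prover's time bound.

*Layout of a Dataset.* For $n\ge b$, let $m$ be the largest power of two with $bm^2\le n$, and let $N=a+m\ell$. Then
$$\tfrac12\sqrt{n/b}<m\le\sqrt n\qquad\text{and}\qquad N+1\le bm. \tag{2}$$
Divide the first $(N+1)m\le n$ rows into $N+1$ blocks of $m$ rows, and ignore the remaining rows. We call the first $N$ blocks *voting blocks*. The *vote* of a row in such a block is its first bit. The last block is the *witness block*, and we denote its rows by $x_1,\dots,x_m$.

The dataset is *well formed* if every voting block is unanimous and the $N$ resulting bits spell a string
$$(\rho,y_1,\dots,y_m)\quad\text{with } \rho\in\{0,1\}^a \text{ and } y_i=f(x_i)\text{ for all } i.$$

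*The Utility Function.* If $D$ is well formed, then
$$u(D,r)=1\iff r=(s,\pi)\ \text{ with }\ s\in\{y_1,\dots,y_m\}^k\ \text{ and }\ V(s,\rho,\pi)=1.$$
On every other dataset with $n\ge b$ rows, all answers have utility $1$. In the degenerate case $n<b$, all answers have utility $0$. Clearly $u$ is computable in polynomial time.

### 3.2 An Inefficient Differentially Private Mechanism

*Noisy Majority.* Given $\varepsilon$, let $\gamma$ be the largest power of two that is at most $\min(\varepsilon,1)/8$. To take the *noisy majority* of $m$ bits, flip each one independently with probability $1/2-\gamma$. Output $1$ if more than half of the resulting bits are $1$, and output $0$ otherwise.

**Lemma 2.** *Changing one input bit changes the probability of each outcome of a noisy majority by a factor of at most $e^\varepsilon$. If at least $3m/4$ input bits equal $z$, then the outcome is $z$ except with probability at most $\eta=e^{-\gamma^2m/2}$.*

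*Proof.* Changing one input changes the probability of any string of noisy bits by a factor of at most $\frac{1/2+\gamma}{1/2-\gamma}\le1+8\gamma\le e^\varepsilon$.

For the second claim, the expected fraction of noisy bits equal to $z$ is at least $1/2+\gamma/2$. By Hoeffding's inequality [Hoe63], an average of $m$ independent bits falls at least $\theta$ below its mean with probability at most $e^{-2\theta^2m}$. Take $\theta=\gamma/2$. ∎

> **Algorithm 1.** $M^{\mathrm{unb}}$, on input $D\in\mathcal X_k^n$
>
> 1. If $n<b$ or $\gamma^2m<2k$, return $\bot$.
> 2. Take the noisy majority of the votes in each voting block. Parse the $N$ outcomes as $(\rho,y_1,\dots,y_m)$.
> 3. Let $S=\{i\in[m]:f(x_i)=y_i\}$. Take the noisy majority of the $m$ bits indicating membership in $S$. If the outcome is $0$, return $\bot$.
> 4. Draw $i_1,\dots,i_k\in[m]$ uniformly and independently, and set $s=(y_{i_1},\dots,y_{i_k})$.
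> 5. Let $w$ be the lexicographically first witness for $s$. If there is none, return $\bot$.
> 6. Return $(s,P(s,w,\rho))$.

**Lemma 3.** *$M^{\mathrm{unb}}$ is $\varepsilon$-PURE-DP.*

*Proof.* Step 1 does not look at the rows. Let $\tau$ be the list of the $N+1$ outcomes in Steps 2 and 3. The answer is a randomized function of $\tau$ alone, so it suffices to show that releasing $\tau$ is $\varepsilon$-PURE-DP.

Fix a value of $\tau$, which also fixes $y_1,\dots,y_m$. Its probability is a product of $N+1$ factors, one for each noisy majority. Changing a row changes at most one input bit in one factor. Now apply Lemma 2. ∎

**Lemma 4.** *Let $h=4/\gamma^2+b+\ln(1/\beta)$. If $n\ge4bh^4$, then $M^{\mathrm{unb}}$ succeeds on every $D\in\mathcal X_k^n$ with probability at least $1-\beta$.*

*Proof.* We may assume that $D$ is well formed. By (2), $\sqrt m\ge h$. Hence $\gamma^2m\ge4\sqrt m\ge2k$, so the mechanism passes Step 1 and $\eta\le e^{-2\sqrt m}$.

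Every vote in Step 2 is unanimous. If all of their outcomes are correct, then $S=[m]$, and the vote in Step 3 is unanimous too. Since $m\le e^{\sqrt m}$, the probability that any outcome is wrong is at most
$$(N+1)\eta\le bm\,e^{-2\sqrt m}\le b\,e^{-\sqrt m}\le\beta.$$
When none is wrong, the mechanism holds the true $\rho$, a statement $s\in\{y_1,\dots,y_m\}^k$, and a witness for $s$. It then succeeds by completeness. ∎

Since $4/\gamma^2\le1024(1+\varepsilon^{-2})$, the threshold $4bh^4$ is bounded by a fixed polynomial $p(k,1/\varepsilon,\ln(1/\beta))$.

### 3.3 An Efficient SIM-CDP Mechanism

Only Step 5 needs more than polynomial time. We replace it with a lookup in the witness block.

> **Algorithm 2.** $M^{\mathrm{CDP}}$ is Algorithm 1 with Step 5 replaced by:
>
> 5′. Let $w=x_{i_j}$ for the least $j$ with $i_j\in S$. If there is no such $j$, return $\bot$.

This mechanism is efficient. All of its sampling can be done exactly with fair coins, because $m$ and $1/\gamma$ are powers of two, and both are at most $n$ once Step 1 is passed. When $S=[m]$, Step 5′ always finds a witness. So Lemma 4 holds for $M^{\mathrm{CDP}}$ with the same proof.

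**Lemma 5.** *$M^{\mathrm{CDP}}$ is $\varepsilon$-PURE-SIM-CDP.*

*Proof.* We use $M^{\mathrm{unb}}$ as the simulator. Fix any dataset, and run both mechanisms with the same coins in Steps 1–4. Let $B$ be the event that they reach Step 4 and none of $i_1,\dots,i_k$ lies in $S$.

Suppose that Step 1 is passed, so that $\eta\le e^{-k}$. Condition on the outcomes of Step 2, which determine $S$.

- If $|S|\le m/4$, then by Lemma 2 the mechanisms pass Step 3 with probability at most $e^{-k}$.
- If $|S|>m/4$, then all $k$ indices miss $S$ with probability at most $(3/4)^k$.

Thus $\Pr[B]\le(3/4)^k$.

Now fix coins for which $B$ does not occur. Either both mechanisms return $\bot$, or they return $(s,P(s,w,\rho))$ and $(s,P(s,w',\rho))$, where $w$ and $w'$ are both witnesses for $s$. Given a polynomial-size distinguisher, let $\mu(k)$ be its largest advantage on such a pair, over all tuples $(s,w,w',\rho)$. Witness indistinguishability, applied to a maximizing sequence of tuples, shows that $\mu$ is negligible. The total advantage is at most $(3/4)^k+\mu(k)$.[^1] ∎

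[^1]: The definition in [BCV16] names one negligible function before the distinguisher. This makes no difference for large $k$. Our bound does not depend on the dataset, and for each $j$ we can also maximize $\mu$ over all circuits of size $k^j$. This gives countably many negligible functions, and any such family is eventually dominated by a single negligible function [Bel02].

Lemmas 3–5 prove Item 1 of Theorem 2.

### 3.4 Infeasibility of Statistical Privacy

It remains to prove Item 2.

**Lemma 6.** *Let $n=\mathrm{poly}(k)$ and $\varepsilon=O(\log k)$, and let $M$ be efficient and $(\varepsilon,\delta)$-differentially private. Then on some dataset with $n$ rows, $M$ succeeds with probability at most $\sqrt n\,\delta+\mathrm{negl}(k)$.*

*Proof.* No answer is acceptable when $n<b$. So assume that $n\ge b$ and that $k$ is large enough for Lemma 1.

Given $\rho\in\{0,1\}^a$ and $x=(x_1,\dots,x_m)\in\mathcal X_k^m$, put $y_i=f(x_i)$. Let $D$ be the well-formed dataset whose voting blocks spell $(\rho,y_1,\dots,y_m)$, whose witness block is $x$, and whose other bits are all $0$. Let $D^{-i}$ be the adjacent dataset in which row $i$ of the witness block is replaced by $0^\lambda$. Define
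$$T_i=\{(s,\pi):E(s,\rho,\pi)\text{ is a preimage of }y_i\}.$$

If $\rho$ is good, then $E$ recovers a witness from every acceptable answer, so every acceptable answer lies in some $T_i$. For each good $\rho$ and each $x$, privacy therefore gives
$$\Pr[u(D,M(D))=1]\le\sum_{i=1}^m\Pr[M(D)\in T_i]\le e^\varepsilon\sum_{i=1}^m\Pr[M(D^{-i})\in T_i]+m\delta.$$
Averaging over uniform $\rho$ and $x$, we obtain
$$\Pr[u(D,M(D))=1]\le2^{-k}+me^\varepsilon\nu+m\delta, \tag{3}$$
where $\nu=\Pr[M(D^{-i})\in T_i]$ for uniform $\rho$, $x$, and $i\in[m]$.

The dataset $D^{-i}$ depends on $x_i$ only through $y_i$, so the following algorithm can construct it.

> **Algorithm 3.** Inverter for $f$, on input $y$
>
> 1. Choose $i\in[m]$, $\rho$, and $x_j$ for all $j\ne i$, uniformly at random.
> 2. Set $y_i=y$ and $y_j=f(x_j)$ for $j\neq i$. Build $D^{-i}$.
> 3. Run $M(D^{-i})$. If it returns a pair $(s,\pi)$, output $E(s,\rho,\pi)$.

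When $y$ is the image of a uniform input, this algorithm finds a preimage with probability exactly $\nu$. It runs in time $\mathrm{poly}(k)+2^{O(k)}$. Besides $M$, it needs only the number $n$, which it can receive as advice or guess at a polynomial loss. By (1), $\nu$ is negligible.

Since $me^\varepsilon\le\mathrm{poly}(k)$ and $m\le\sqrt n$, the right side of (3) is at most $\sqrt n\,\delta+\mathrm{negl}(k)$. Some choice of $(\rho,x)$ gives a success probability no larger than the average. ∎

This completes the proof of Theorem 2.

*Remark 2.* For any fixed integer $d\ge2$, one can define $m$ by $bm^d\le n$ in place of $bm^2\le n$. Lemma 4 then holds for $n\ge b(2h^2)^d$, and (3) gives the bound $n^{1/d}\delta+\mathrm{negl}(k)$. Nothing else changes. By Remark 1, this is within a factor of $O(n^{1/d})$ of the best bound possible for any task.
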